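# Tempered Alternating Minimization for Gaussian Regression with Any Linear Covariance Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed models, variance component models, unbalanced panels and regressions with vector-valued outputs share one Gaussian form. The mean is linear in $d$ parameters and the covariance is affine in $k$ others. The likelihood is non-convex, and published finite sample guarantees for efficient algorithms restrict the design, require independent replicates, or lose powers of the condition number.

We give an estimator that needs only one observation in $\mathbb R^N$, a convex parameter set, and known bounds, with ratio $\kappa$, on the eigenvalues of the covariance. For every design and every such covariance structure, its expected squared error, measured relative to the covariance, is $O((d+k)\sqrt{\log N\kappa})$. No estimator can improve on the order $d+k$ in general.

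The method is alternating minimization with the convex step replaced by a draw from a log-concave density. It runs in polynomial time to any accuracy in total variation. For $n$ independent vector-valued outputs, its average squared Hellinger error is $O((d+k)\sqrt{\log N\kappa}/n)$. The proof replaces fresh samples by a bound on the Fisher information that the iterates carry about the data.

## 1 Introduction

Regression with correlated noise requires estimating a mean and a covariance together. Very often both are linear in their parameters [2]. Examples include seemingly unrelated regressions (SUR) [3], linear mixed models [4], panels with missing responses, and regressions whose variance is linear in known features. In regular cases the maximum likelihood estimator (MLE) has total squared error of the order of the number of parameters. However, the likelihood can have several modes even in small models [5, 6], and no general efficient way to maximize it is known.

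Jain and Tewari [1] asked whether an efficient procedure can match the statistical performance of the MLE anyway. They showed that alternating minimization (AltMin) does so for the regression coefficients in the pooled and SUR models. Their analysis uses a sub-Gaussian random design, one unrestricted covariance shared by all samples, and fresh samples in every iteration.

Later work keeps restrictions of the same kind. Chen and Banerjee [7] removed the resampling for sub-Gaussian designs. Baby et al. [8] treated scalar outputs with Gaussian covariates and a rank-one quadratic variance. For general linear covariance models, Zwiernik, Uhler and Richards [9] showed that hill climbing succeeds when the number of i.i.d. replicates is a large enough multiple of the dimension. Moment estimators with fixed weights [10] need no replicates, but they can lose powers of the condition number. The $\rho$-estimators of [11] have Hellinger guarantees under very weak conditions, but they are defined by a global search.

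We answer the question of [1] for the whole class of models, with the error measured jointly for the mean and the covariance, up to a factor $\sqrt{\log N\kappa}$ (Theorem 1). We assume Gaussian noise, a convex parameter set and known eigenvalue bounds. We assume nothing about the design or about independence between coordinates. In particular, the theorem covers crossed random effects, where the entire data set is one Gaussian vector. We know of no published polynomial-time estimator with such a guarantee. We do not compute the MLE itself.

The main difficulty is that all iterations must use the same data. A single Gaussian vector with unknown covariance cannot in general be split into independent parts [12]. When data are reused, an iterate can badly underestimate the variance in directions where the residual happens to be small, and the gradient will not reveal the error.

We show that such errors can only hide if the iterates carry a large amount of *Fisher* information about the noise. When each iterate is sampled at a high temperature, that information is bounded by the same quantity that measures the progress of the algorithm. The two estimates then close on each other.

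Several ingredients are known. Linearizing the log-determinant is the majorization used for variance components in [13], and our potential argument uses the three-point identity of [14]. Leung and Barron [15] combined exponential weights with Stein's identity [16]. Limiting the information that a procedure extracts from its data is the idea behind [17, 18]. The new step is the self-bounding argument in Lemmas 2–4, which needs no uniform convergence and no bound on leverage.

**Notation.** $C$ denotes a universal constant. For $A,B\succ0$, let $\rho_1,\dots,\rho_N$ be the eigenvalues of $B^{-1}A$, and set

$$D(A,B)=\sum_j(\rho_j-1-\log\rho_j),\qquad L(A,B)=\sum_j\frac{(\rho_j-1)^2}{\max(1,\rho_j)}.$$

Thus $D(A,B)$ is twice the Kullback–Leibler (KL) divergence of $\mathcal N(0,A)$ from $\mathcal N(0,B)$.

## 2 Tempered AltMin for the Linear Covariance Model

We observe one vector

$$\mathbf y\sim\mathcal N(X\mathbf w_*,\Sigma_*),\qquad \Sigma_*=\Sigma(\theta_*),\qquad \Sigma(\theta)=M_0+\sum_{l=1}^k\theta_lM_l. \tag{1}$$

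The matrix $X\in\mathbb R^{N\times d}$ and the symmetric matrices $M_l$ are known. Without loss of generality $X$ has full column rank. The vector $\mathbf w_*\in\mathbb R^d$ is unrestricted. The parameter $\theta_*$ lies in a known compact convex set $\Theta\subset\mathbb R^k$ with non-empty interior, where $k\ge1$. After rescaling, we assume

$$I\preceq\Sigma(\theta)\preceq\kappa I\quad\text{for all }\theta\in\Theta. \tag{2}$$

Write $p=d+k$. With $\Delta=X(\mathbf w-\mathbf w_*)$, the error of an estimate is

$$\mathrm{err}(\mathbf w,\theta)=\Delta^T(\Sigma_*+\Sigma(\theta))^{-1}\Delta+L(\Sigma_*,\Sigma(\theta)).$$

This loss is invariant under invertible linear transformations of $\mathbf y$. Near the truth, it is equivalent up to constants to the squared Fisher distance.

Since $\log\det V=\min_{W\succ0}\{\operatorname{tr}(WV)-\log\det W-N\}$, the likelihood can be optimized by alternating between a weight matrix $W$ and the pair $(\mathbf w,\theta)$. The problem in $(\mathbf w,\theta)$ is convex, and for fixed $\theta$ it is generalized least squares (GLS). Algorithm 1 makes two changes to this scheme. It samples where AltMin would minimize, and it adds noise of decreasing variance to the data.

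**Algorithm 1: Tempered AltMin**

1. Set $T=1+\lceil\log(2\kappa\sqrt N)/\log(15/14)\rceil$ and $\beta=1/(5\sqrt{2T})$. Take any $\theta_0\in\Theta$.
2. For $t=1,\dots,2T$, perform Steps 3–5.
3. *Smoothing:* set $\tau_t=(15/14)^{\max(T-t,0)}-1$ and $\mathbf y_t=\mathbf y+\sqrt{\tau_t}\,\mathbf g_t$, with independent $\mathbf g_t\sim\mathcal N(0,I)$.
4. *Weight update:* set $W_t=(\Sigma(\theta_{t-1})+\tau_tI)^{-1}$.
5. *Parameter update:* draw $(\mathbf w_t,\theta_t)$ from the density on $\mathbb R^d\times\Theta$ proportional to $e^{-\beta F_t}$, where
$$F_t(\mathbf w,\theta)=(\mathbf y_t-X\mathbf w)^TV^{-1}(\mathbf y_t-X\mathbf w)+\operatorname{tr}(W_tV),\qquad V=\Sigma(\theta)+\tau_tI.$$
6. Output $(\widehat{\mathbf w},\widehat\theta)=(\mathbf w_t,\theta_t)$ for an independent uniform $t\in\{T+1,\dots,2T\}$.

**Theorem 1 (Result for the Linear Covariance Model).** *Under (1) and (2), for every $\mathbf w_*\in\mathbb R^d$ and $\theta_*\in\Theta$, the output of Algorithm 1 satisfies*

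$$\mathbb E\,\mathrm{err}(\widehat{\mathbf w},\widehat\theta)\le Cp\sqrt{\log(2N\kappa)},\qquad \mathbb E\,D(\Sigma_*,\Sigma(\widehat\theta))\le Cp\log^{3/2}(2N\kappa).$$

**Remarks.** The estimate belongs to the model, so it respects every convex constraint built into $\Theta$. For $0<\epsilon\le1$, the expected number of eigenvalues of $\Sigma(\widehat\theta)^{-1}\Sigma_*$ outside $[1-\epsilon,1+\epsilon]$ is $O(p\sqrt{\log(2N\kappa)}/\epsilon^2)$. The parameters need not be identifiable. Appendix A extends the theorem to Gaussian data that lie outside the model.

The proof rests on three lemmas. Let $H=(\mathbf w_t,\theta_t)_{t\le2T}$ be the trajectory, and define

$$\Sigma_t=\Sigma_*+\tau_tI,\qquad V_t=\Sigma(\theta_t)+\tau_tI,\qquad \Delta_t=X(\mathbf w_t-\mathbf w_*),$$

$$\xi_t=\Sigma_t^{-1/2}(\mathbf y_t-X\mathbf w_*),\qquad \mathbf u_t=V_t^{-1}(\mathbf y_t-X\mathbf w_t),\qquad \mathbf a_t=\Sigma_t^{1/2}\mathbf u_t-\xi_t.$$

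Up to sign, $\mathbf a_t$ is the whitened difference between the gradients of the fitted and true log-densities at $\mathbf y_t$. Put $\alpha_t=\mathbb E\|\mathbf a_t\|_2^2$. The first lemma takes the place of fresh samples.

**Lemma 2 (Stein's identity under data reuse).** *There are random vectors $\omega_t$ and a number $\mathcal I$ such that, for all $t$,*

$$\mathbb E\|\omega_t\|_2^2\le\mathcal I\le4\beta^2\sum_{s=1}^{2T}\alpha_s. \tag{3}$$

*Moreover, let $\phi=K\xi_t+\mathbf c$, where the bounded matrix $K$ and the square-integrable vector $\mathbf c$ are functions of $H$. Then*

$$\mathbb E[\xi_t^T\phi]=\mathbb E[\operatorname{tr}K]+\mathbb E[\omega_t^T\phi]. \tag{4}$$

The second lemma charges the quantity $\alpha_t$ in (3) against the progress made in iteration $t$.

**Lemma 3 (One iteration).** *For all $t$,*

$$\mathbb E\,D(\Sigma_t,V_t)+\frac{\alpha_t}2\le\mathbb E\,D(\Sigma_t,W_t^{-1})+\frac p\beta+\frac{\mathcal I}2.$$

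The third shows that a large error cannot be hidden when $\alpha_t$ and $\mathcal I$ are small.

**Lemma 4 (No hidden error).** *For all $t$,*

$$\mathbb E\,L(\Sigma_t,V_t)\le3\alpha_t+2\mathcal I,\qquad \mathbb E\,\Delta_t^T(\Sigma_t+V_t)^{-1}\Delta_t\le\alpha_t+5\mathcal I+\frac d\beta.$$

Summing Lemma 3 over $t$ will bound $\sum_t\alpha_t$ by a constant times $T(p/\beta+\mathcal I)$. By (3), the second term can be absorbed once $\beta^2T$ is small. Appendix C gives the proofs.

### 2.1 Running Time

**Claim 5.** *Suppose $\Theta$ is given by a membership oracle, together with concentric balls of radii $r$ and $R$ that lie inside it and contain it. For any $\delta\in(0,1)$, the output of Algorithm 1 can be sampled to within total variation distance $\delta$. The number of arithmetic operations and oracle calls is polynomial in $N$, $k$, $\log\kappa$, $\log(R/r)$, $\log(1/\delta)$ and $\log(2+\|\mathbf y\|_2)$.*

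By Markov's inequality, this implementation has error at most $Cp\sqrt{\log(2N\kappa)}/\gamma$ with probability at least $1-\gamma-\delta$, for every $\gamma\in(0,1)$.

### 2.2 Lower Bounds

Each bound in Theorem 1 is within a factor $\sqrt{\log(2N\kappa)}$ of the best possible in suitable models.

**Claim 6.** *The following hold for every estimator with values in $\mathbb R^d\times\Theta$.*

*(a) For all $d,k,n\ge1$, there is a model with $N=np$ and $\kappa=2$ in which the worst-case expected value of $\mathrm{err}$ is at least $p/128$.*

*(b) For all $d\ge1$ and $\kappa>4$, there is a model with $N=d$ and $k=1$ in which the worst-case value of $\mathbb E\,D(\Sigma_*,\Sigma(\widehat\theta))$ is at least $\frac d2\log(\kappa/4)$.*

## 3 Vector-valued Outputs with Arbitrary Designs

Now suppose the data are independent vectors

$$\mathbf y^{(i)}\sim P_i^*=\mathcal N(X_i\mathbf w_*,\Sigma^{(i)}(\theta_*)),\qquad \mathbf y^{(i)}\in\mathbb R^{m_i},\quad 1\le i\le n.$$

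The matrices $X_i$ and the affine maps $\Sigma^{(i)}$ are fixed and arbitrary, subject to (2). Stacking the outputs gives model (1) with $N=\sum_im_i$. Let $\widehat P_i$ be the fitted law of the $i$-th output, and let $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance.

**Corollary 7 (Result for Vector-valued Outputs).** *Algorithm 1 satisfies*

$$\mathbb E\,\frac1n\sum_{i=1}^nh^2(P_i^*,\widehat P_i)\le\frac{Cp\sqrt{\log(2N\kappa)}}n.$$

*Suppose in addition that all outputs share the same map $\Sigma^{(i)}$, with true covariance $S_*$, and that $n\ge Cp\sqrt{\log(2N\kappa)}$. Then, with probability at least $0.9$,*

$$\frac1n\sum_{i=1}^n\|S_*^{-1/2}X_i(\widehat{\mathbf w}-\mathbf w_*)\|_2^2\le\frac{Cp\sqrt{\log(2N\kappa)}}n.$$

The second statement covers the pooled and SUR models for every design. For an unrestricted $m\times m$ covariance, $k=m(m+1)/2$. When the design assumptions of [1] hold and $d\ll m^2$, their bound for $\mathbf w_*$ alone is smaller than ours, which also pays for learning the covariance.

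The first statement also covers models in which the covariance changes from one output to the next.

* **Missing responses.** Each $\Sigma^{(i)}$ is a principal submatrix of one unknown $m\times m$ matrix. The error is $O((d+m^2)\sqrt{\log(2N\kappa)}/n)$ for every fixed pattern of missing entries. No overlap or incoherence condition is needed.
* **Random coefficients.** Here $\Sigma^{(i)}=Z_iGZ_i^T+sI$, with a $q\times q$ matrix $G\succeq0$. Then $k=q(q+1)/2+1$, whatever the cluster sizes and the matrices $Z_i$.
* **Heteroscedasticity.** Here $m_i=1$, and the variance is linear in $k$ known features.

## 4 Conclusion

For Gaussian models with linear mean and affine covariance, the non-convexity of the likelihood costs at most a factor $\sqrt{\log(2N\kappa)}$ over the parametric rate. We do not know whether a polynomial-time estimator can avoid this factor. Our proof uses Gaussianity through (4), and it does not cover general sub-Gaussian noise.

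## A Misspecified Setting

The same algorithm competes with every member of the model when the data are Gaussian but lie outside it.

**Theorem 8.** *Assume (2), and let $\mathbf y\sim\mathcal N(\mu_0,\Sigma_0)$ for arbitrary $\mu_0$ and $\Sigma_0\succ0$. Fix any $(\mathbf w_*,\theta_*)\in\mathbb R^d\times\Theta$, define $\mathrm{err}$ relative to this pair, and put*

$$\varepsilon=\|\Sigma_*^{-1/2}(\mu_0-X\mathbf w_*)\|_2^2+\operatorname{tr}(\Sigma_*^{-1}\Sigma_0+\Sigma_0^{-1}\Sigma_*-2I).$$

*Then $\mathbb E\,\mathrm{err}(\widehat{\mathbf w},\widehat\theta)\le C\big(p\sqrt{\log(2N\kappa)}+\varepsilon\big)$.*

*Proof.* We use the notation of Appendix C. Apart from finiteness of moments, the law of $\mathbf y$ enters only through Lemma 2.

Now $\mathbf z_0\sim\mathcal N(\mathbf m,Q)$, where $\mathbf m=\Sigma_*^{-1/2}(\mu_0-X\mathbf w_*)$ and $Q=\Sigma_*^{-1/2}\Sigma_0\Sigma_*^{-1/2}$. The gradient of the log-density of $Z$ is $-Z+\omega^0$, with

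$$\omega^0=(\mathbf z_0-Q^{-1}(\mathbf z_0-\mathbf m),0,\dots,0),\qquad \mathbb E\|\omega^0\|_2^2=\|\mathbf m\|_2^2+\operatorname{tr}(Q+Q^{-1}-2I)=\varepsilon.$$

Hence (4) holds with $\omega+\omega^0$ in place of $\omega$. Since $\omega^0$ is a function of $Z$, it is orthogonal to the martingale differences in (6). The bound (3) therefore becomes $\mathcal I\le\varepsilon+4\beta^2S$.

Lemmas 3 and 4 and inequality (11) are unchanged. They now give $S\le CJ(p\sqrt J+\varepsilon)$ and $\mathcal I\le C(p\sqrt J+\varepsilon)$. The theorem follows from the first inequality in (12). $\square$

## B Technical Lemmas

**Lemma 9.** *Let $U$ be continuously differentiable near $\Theta$, and let $\theta$ have density proportional to $e^{-U}$ on $\Theta$. Then $\mathbb E\langle\nabla U(\theta),\theta-\theta_*\rangle\le k$ for every $\theta_*\in\Theta$.*

*Proof.* For $0<s\le1$, convexity gives $\theta_*+s(\Theta-\theta_*)\subseteq\Theta$. The integral of $e^{-U}$ over the smaller set equals

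$$s^k\int_\Theta e^{-U(\theta_*+s(\theta-\theta_*))}\,d\theta.$$

This is largest at $s=1$, so its left derivative there is non-negative. That is the claimed inequality. $\square$

**Lemma 10.** *For $A,V,W\succ0$,*

$$\operatorname{tr}(V^{-1}A)-N+\operatorname{tr}(W(V-A))=D(A,V)-D(A,W^{-1})+D(V,W^{-1}).$$

*Proof.* Substitute $D(A,B)=\operatorname{tr}(B^{-1}A)-N-\log\det A+\log\det B$. The log-determinants cancel. $\square$

**Lemma 11.** *Let $A,B\succeq I$, and write $A_s=A+sI$ and $B_s=B+sI$. If $0\le\tau\le\tau'$ and $1+\tau'\le\frac{15}{14}(1+\tau)$, then*

$$D(A_\tau,B_\tau)\le D(A_{\tau'},B_{\tau'})+\tfrac1{12}L(A_{\tau'},B_{\tau'}).$$

*Proof.* Let $s\in[\tau,\tau']$ and $R=A_s^{1/2}B_s^{-1}A_s^{1/2}$. Differentiation gives

$$-\frac d{ds}D(A_s,B_s)=\operatorname{tr}(A_s^{-1}-2B_s^{-1}+B_s^{-1}A_sB_s^{-1})=\operatorname{tr}\big(A_s^{-1}(R-I)^2\big).$$

Since $A_s,B_s\succeq(1+s)I$, we have both $(1+s)A_s^{-1}\preceq I$ and $(1+s)A_s^{-1}\preceq R^{-1}$. Evaluating the trace in an eigenbasis of $R$ therefore gives

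$$-\frac d{ds}D(A_s,B_s)\le\frac{L(A_s,B_s)}{1+s}. \tag{5}$$

Let $\mu_j(s)$ be the ordered eigenvalues of $B_s^{-1}(A-B)$. These are the eigenvalues of $R-I$, and they are the minimax values of $\mathbf x^T(A-B)\mathbf x/\mathbf x^TB_s\mathbf x$. Because $B_s\preceq B_{\tau'}\preceq\frac{15}{14}B_s$, the Courant–Fischer theorem gives $\mu_j(s)=c_j\mu_j(\tau')$ with $c_j\in[1,\frac{15}{14}]$.

The function $f(\mu)=\mu^2/\max(1,1+\mu)$ satisfies $f(c\mu)\le c^2f(\mu)$ for $c\ge1$. Hence $L(A_s,B_s)\le(\frac{15}{14})^2L(A_{\tau'},B_{\tau'})$. Integrate (5) and use $(\frac{15}{14})^2\log\frac{15}{14}\le\frac1{12}$. $\square$

## C Proofs of Claims from Section 2

All random variables below have finite moments of every order. Indeed, $\Theta$ is compact, and given $(\mathbf y_t,\theta_t)$, the vector $\mathbf w_t$ is Gaussian with bounded covariance and mean linear in $\mathbf y_t$.

Put $R_t=\Sigma_t^{1/2}V_t^{-1}\Sigma_t^{1/2}$ and $\delta_t=\Sigma_t^{-1/2}\Delta_t$. Both are functions of $H$, and

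$$\Sigma_t^{1/2}\mathbf u_t=R_t(\xi_t-\delta_t),\qquad \mathbf a_t=(R_t-I)\xi_t-R_t\delta_t.$$

*Proof of Lemma 2.* Let $\mathbf z_0=\Sigma_*^{-1/2}(\mathbf y-X\mathbf w_*)$. The vector $Z=(\mathbf z_0,\mathbf g_1,\dots,\mathbf g_{2T})$ is standard Gaussian, and we write $\gamma$ for its density. We have

$$\xi_t=O_tZ:=\Sigma_t^{-1/2}(\Sigma_*^{1/2}\mathbf z_0+\sqrt{\tau_t}\,\mathbf g_t),\qquad O_tO_t^T=I.$$

Let $q(H\mid Z)$ be the conditional density of the trajectory. Define

$$\omega=\nabla_Z\log q(H\mid Z),\qquad \omega_t=O_t\omega,\qquad \mathcal I=\mathbb E\|\omega\|_2^2.$$

Then $\mathbb E\|\omega_t\|_2^2\le\mathcal I$.

The density $q$ is the product of the normalized densities in Step 5. With $H$ fixed, its $s$-th factor depends on $Z$ only through $\mathbf y_s=X\mathbf w_*+\Sigma_s^{1/2}O_sZ$, and $\nabla_{\mathbf y_s}F_s=2\mathbf u_s$. Let $\mathbb E_s$ denote expectation given $Z$ and the iterates before time $s$. Differentiating each factor together with its normalizing constant gives

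$$\omega=-2\beta\sum_sO_s^T\Sigma_s^{1/2}(\mathbf u_s-\mathbb E_s\mathbf u_s)\overset{\zeta_1}{=}-2\beta\sum_sO_s^T(\mathbf a_s-\mathbb E_s\mathbf a_s), \tag{6}$$

where $\zeta_1$ holds because $\xi_s$ is a function of $Z$. The summands are martingale differences, and $O_s^T$ is an isometry. Hence

$$\mathcal I=4\beta^2\sum_s\mathbb E\|\mathbf a_s-\mathbb E_s\mathbf a_s\|_2^2\le4\beta^2\sum_s\alpha_s,$$

which proves (3).

For fixed $H$, consider the smooth vector field $Z\mapsto O_t^T\phi\,\gamma(Z)\,q(H\mid Z)$. Its divergence is

$$(\operatorname{tr}K-\xi_t^T\phi+\omega_t^T\phi)\,\gamma(Z)\,q(H\mid Z).$$

The field and its divergence are integrable jointly in $(Z,H)$. So, for almost every $H$, the divergence integrates to zero over $Z$. Integrating over $H$ proves (4). $\square$

*Proof of Lemma 3.* Condition on $Z$ and the earlier iterates. Given $\theta_t$, the vector $\mathbf w_t$ has a Gaussian density proportional to $e^{-\beta F_t}$. Integration by parts gives $\mathbb E\langle\beta\nabla_{\mathbf w}F_t,\mathbf w_t-\mathbf w_*\rangle=d$. Since $\nabla_{\mathbf w}F_t=-2X^T\mathbf u_t$,

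$$\mathbb E[\mathbf u_t^T\Delta_t]=-\frac d{2\beta}. \tag{7}$$

Given $\mathbf w_t$, apply Lemma 9 with $U=\beta F_t(\mathbf w_t,\cdot)$. Because $\Sigma(\theta_t)-\Sigma_*=V_t-\Sigma_t$, this yields

$$\mathbb E\big[\mathbf u_t^T(\Sigma_t-V_t)\mathbf u_t+\operatorname{tr}(W_t(V_t-\Sigma_t))\big]\le\frac k\beta. \tag{8}$$

Now $\Sigma_t^{1/2}\mathbf u_t=\mathbf a_t+\xi_t$ and $V_t\mathbf u_t=\Sigma_t^{1/2}\xi_t-\Delta_t$. Therefore

$$\begin{aligned}\mathbf u_t^T(\Sigma_t-V_t)\mathbf u_t&=\|\mathbf a_t+\xi_t\|_2^2-(\mathbf a_t+\xi_t)^T\xi_t+\mathbf u_t^T\Delta_t\\&=\|\mathbf a_t\|_2^2+\xi_t^T\mathbf a_t+\mathbf u_t^T\Delta_t.\end{aligned} \tag{9}$$

Applying (4) with $\phi=\mathbf a_t$ gives

$$\mathbb E[\xi_t^T\mathbf a_t]=\mathbb E[\operatorname{tr}R_t-N]+\mathbb E[\omega_t^T\mathbf a_t]\overset{\zeta_1}{\ge}\mathbb E[\operatorname{tr}(V_t^{-1}\Sigma_t)-N]-\frac{\alpha_t+\mathcal I}2, \tag{10}$$

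where $\zeta_1$ uses Cauchy–Schwarz and (3). Combining (7)–(10), we obtain

$$\frac{\alpha_t}2+\mathbb E\big[\operatorname{tr}(V_t^{-1}\Sigma_t)-N+\operatorname{tr}(W_t(V_t-\Sigma_t))\big]\le\frac k\beta+\frac d{2\beta}+\frac{\mathcal I}2.$$

Apply Lemma 10 and discard $D(V_t,W_t^{-1})\ge0$. $\square$

*Proof of Lemma 4.* We drop the index $t$ from $R_t,\xi_t,\delta_t,\mathbf a_t,\mathbf u_t,\Delta_t$ and $\alpha_t$.

*Covariance.* Let $K$ have the same eigenvectors as $R$, with each eigenvalue $\rho$ replaced by $(\rho-1)/\max(1,\rho)$. Then

$$\|K\|_2\le1,\qquad \operatorname{tr}K^2\le\operatorname{tr}(K(R-I))=L(\Sigma_t,V_t).$$

Put $\ell=\mathbb E\,L(\Sigma_t,V_t)$ and $x^2=\mathbb E\|K\xi\|_2^2$. Identity (4) with $\phi=K^2\xi$ gives $x^2\le\ell+x\sqrt{\mathcal I}$. Hence $x\le\sqrt\ell+\sqrt{\mathcal I}$. Identity (4) with $\phi=K\mathbf a$ then gives

$$\ell=\mathbb E[(\xi-\omega_t)^TK\mathbf a]\le(\sqrt\ell+2\sqrt{\mathcal I})\sqrt\alpha\le\frac{\ell+\alpha}2+\alpha+\mathcal I.$$

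So $\ell\le3\alpha+2\mathcal I$.

*Mean.* Taking the matrix in (4) to be zero shows that $\bar\xi:=\mathbb E[\xi\mid H]=\mathbb E[\omega_t\mid H]$. Hence $\mathbb E\|\bar\xi\|_2^2\le\mathcal I$. Define

$$\mathbf e=\mathbb E[\Sigma_t^{1/2}\mathbf u\mid H]=R(\bar\xi-\delta)=\mathbb E[\mathbf a\mid H]+\bar\xi.$$

Then $\delta=\bar\xi-R^{-1}\mathbf e$ and $\mathbb E\|\mathbf e\|_2^2\le(\sqrt\alpha+\sqrt{\mathcal I})^2$. Equation (7) says that $\mathbb E[\mathbf e^T\delta]=-d/(2\beta)$. Therefore

$$\mathbb E[\mathbf e^TR^{-1}\mathbf e]=\mathbb E[\mathbf e^T\bar\xi]+\frac d{2\beta}\le\sqrt{\alpha\mathcal I}+\mathcal I+\frac d{2\beta}.$$

The matrix $(I+R^{-1})^{-1}$ is bounded above by both $I$ and $R$. So

$$\Delta^T(\Sigma_t+V_t)^{-1}\Delta=\delta^T(I+R^{-1})^{-1}\delta\le2\|\bar\xi\|_2^2+2\,\mathbf e^TR^{-1}\mathbf e.$$

Take expectations and use $2\sqrt{\alpha\mathcal I}\le\alpha+\mathcal I$. $\square$

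*Proof of Theorem 1.* Write $J=2T$, $S=\sum_{t=1}^J\alpha_t$ and $D_t=\mathbb E\,D(\Sigma_t,V_t)$.

The eigenvalues of $W_1\Sigma_1$ are $1+\mu_j$, with $|\mu_j|\le\kappa/(1+\tau_1)\le1/(2\sqrt N)$. Hence $D(\Sigma_1,W_1^{-1})\le\sum_j\mu_j^2\le1$. For $t\ge2$,

$$\mathbb E\,D(\Sigma_t,W_t^{-1})\overset{\zeta_1}{\le}D_{t-1}+\frac1{12}\mathbb E\,L(\Sigma_{t-1},V_{t-1})\overset{\zeta_2}{\le}D_{t-1}+\frac{\alpha_{t-1}}4+\frac{\mathcal I}6.$$

Here $\zeta_1$ is Lemma 11 with $A=\Sigma_*$ and $B=\Sigma(\theta_{t-1})$, and $\zeta_2$ is Lemma 4. Insert these bounds into Lemma 3 and sum. For every $t\le J$,

$$D_t+\frac14\sum_{s\le t}\alpha_s\le1+J\Big(\frac p\beta+\frac23\mathcal I\Big). \tag{11}$$

Since $\beta^{-1}=5\sqrt J$, (3) gives $\frac23J\mathcal I\le\frac8{75}S$. Take $t=J$ in (11) and use $\frac14-\frac8{75}\ge\frac17$. This gives the first bound below, and the other two follow from (3) and (11):

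$$S\le42\,pJ^{3/2},\qquad \mathcal I\le7p\sqrt J,\qquad D_t\le11\,pJ^{3/2}\ \text{ for all }t.$$

For $t>T$ we have $\tau_t=0$, so $\Sigma_t=\Sigma_*$ and $V_t=\Sigma(\theta_t)$. Averaging Lemma 4 over these $t$ gives

$$\mathbb E\,\mathrm{err}(\widehat{\mathbf w},\widehat\theta)\le\frac{4S}T+7\mathcal I+\frac d\beta\le390\,p\sqrt J. \tag{12}$$

Both claims follow because $J\le C\log(2N\kappa)$. $\square$

*Proof of Claim 5.* The map $(\mathbf r,V)\mapsto\mathbf r^TV^{-1}\mathbf r$ is jointly convex, so $F_t$ is convex. Integrating out $\mathbf w$ leaves a density on $\Theta$ proportional to $e^{-U}$, where

$$U(\theta)=\beta\min_{\mathbf w}F_t(\mathbf w,\theta)+\tfrac12\log\det(X^TV^{-1}X).$$

The function $U$ is convex by Prékopa's theorem, and it can be evaluated by GLS. By (2), it varies over $\Theta$ by at most $B=\|\mathbf y_t\|_2^2+N\kappa+d\log\kappa$.

We use the following standard result. Let $U$ be convex, given by an evaluation oracle, and vary by at most $B$ on $\Theta$. Then the density proportional to $e^{-U}$ can be sampled to within total variation distance $\delta'$ in time polynomial in $k$, $\log(R/r)$, $\log(2+B)$ and $\log(1/\delta')$. One finds a near-minimizer by the ellipsoid method [19], and then applies the rounding and sampling algorithms of [20].

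Given $\theta_t$, draw $\mathbf w_t$ from the Gaussian centered at the GLS solution with covariance $(2\beta X^TV_t^{-1}X)^{-1}$. Take $\delta'=\delta/(4T)$. Stop the algorithm if some $\|\mathbf g_t\|_2^2$ exceeds $4TN/\delta$, which happens with probability at most $\delta/2$. Coupling the $2T$ iterations with exact ones proves the claim. $\square$

*Proof of Claim 6.* (a) Take $n$ independent observations from each of $\mathcal N(w_j,1)$, $j\le d$, and from each of $\mathcal N(0,\theta_l)$, $l\le k$. Let $\Theta=[1,2]^k$. Then

$$\mathrm{err}(\widehat{\mathbf w},\widehat\theta)\ge\frac n8\big(\|\widehat{\mathbf w}-\mathbf w_*\|_2^2+\|\widehat\theta-\theta_*\|_2^2\big).$$

Restrict to $w_j\in\{0,n^{-1/2}\}$ and $\theta_l\in\{1,1+n^{-1/2}\}$. Neighboring vertices of this cube have KL divergence at most $1/2$ in one of the two orders. By Pinsker's inequality, their total variation distance is at most $1/2$.

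Assouad's lemma [21] now shows that, at some vertex, rounding the estimate to the cube gets at least $p/4$ coordinates wrong in expectation. Each wrong coordinate contributes at least $1/32$ to the error.

(b) Take $X=I_d$, $\Sigma(\theta)=\theta I$ and $\Theta=[1,\kappa]$. Compare two priors. Under the first, $\theta_*=1$ and $\mathbf w_*\sim\mathcal N(0,(\kappa-1)I)$. Under the second, $\theta_*=\kappa$ and $\mathbf w_*=0$. Both give $\mathbf y\sim\mathcal N(0,\kappa I)$. For every $v>0$,

$$D(I,vI)+D(\kappa I,vI)=d\Big(\frac{1+\kappa}v+2\log v-\log\kappa-2\Big)\ge d\log\frac\kappa4,$$

since the minimum is attained at $v=(1+\kappa)/2$. One of the two Bayes risks is therefore at least $\frac d2\log(\kappa/4)$. $\square$

## D Proofs of Claims from Section 3

*Proof of Corollary 7.* Consider Gaussians $P$ and $Q$ with covariances $A$ and $B$, whose means differ by $\Delta$. Their affinity is

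$$1-h^2(P,Q)=\exp\Big(-\tfrac14\Delta^T(A+B)^{-1}\Delta\Big)\prod_j\Big(\frac{2\sqrt{\rho_j}}{1+\rho_j}\Big)^{1/2}.$$

Every factor lies in $[0,1]$, and

$$1-\Big(\frac{2\sqrt\rho}{1+\rho}\Big)^{1/2}\le\frac{(1-\sqrt\rho)^2}{1+\rho}\le\frac{(\rho-1)^2}{\max(1,\rho)}.$$

Hence $h^2(P,Q)\le\Delta^T(A+B)^{-1}\Delta+L(A,B)$. The right side is additive over diagonal blocks. So $\sum_ih^2(P_i^*,\widehat P_i)\le\mathrm{err}(\widehat{\mathbf w},\widehat\theta)$, and the first statement follows from Theorem 1.

For the second statement, let $\widehat S$ be the common fitted covariance. By Markov's inequality, with probability at least $0.9$ the error is at most $10$ times the bound in Theorem 1. The assumption on $n$ makes this at most $n/4$.

Since $\mathrm{err}\ge nL(S_*,\widehat S)$, every eigenvalue of $\widehat S^{-1}S_*$ is then at least $1/2$. Thus $(S_*+\widehat S)^{-1}\succeq\frac13S_*^{-1}$, and

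$$\sum_i\|S_*^{-1/2}X_i(\widehat{\mathbf w}-\mathbf w_*)\|_2^2\le3\,\mathrm{err}(\widehat{\mathbf w},\widehat\theta).$$

Dividing by $n$ completes the proof. $\square$
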